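# On Finite Termination of the Augmented Lagrangian Algorithm for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the real system

$$\begin{pmatrix} A & L^T \\ L & 0 \end{pmatrix}\begin{pmatrix} c \\ \lambda \end{pmatrix}=\begin{pmatrix} F \\ G \end{pmatrix},\tag{1}$$

where $A$ need not be symmetric but is invertible on the kernel of $L$, and $G$ is in the range of $L$. The augmented Lagrangian algorithm for (1) depends on a penalty $r$, a step $\rho$ and a symmetric positive definite weight $M$. We ask how many multiplier updates are needed to reach the exact solution when $M$ is chosen in the best way. If $\rho>r$ and the symmetric part of $A$ is positive definite, two updates suffice, however large the skew part is. We find the exact number when $\rho>r$ and $A$ is invertible with positive semidefinite symmetric part, and also when $\rho=r$. In all other cases we determine it up to an absolute constant factor. For a positive definite symmetric part and $\rho>r$, we also find the sharp worst-case relation between the convergence rate and the conditioning of the weight. The weights are ideal ones: they depend on $A$ and $L$, and we do not claim that they are cheap to compute.

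*Key words:* Augmented Lagrangian Algorithm, Saddle Point Problems, Finite Termination, Congruence

*MSC:* 65F10, 65F08, 15A21

## 1 Introduction

All matrices are real unless stated otherwise. We put $X_s=\frac12(X+X^T)$ and $X_a=\frac12(X-X^T)$, and write $X\cong Y$ if $Y=C^TXC$ with $C$ invertible. In (1), $A$ is $n\times n$ and $L\ne0$ is $m\times n$. Throughout, $G\in\mathrm{Im}(L)$ and $A$ is invertible on $\mathrm{Ker}(L)$, meaning that $Lx=0$ and $Ax\perp\mathrm{Ker}(L)$ imply $x=0$.

Given $r\ge0$, $\rho>0$ and a symmetric positive definite matrix $M$, called the weight, the algorithm is

$$\begin{cases}(A+rL^TM^{-1}L)c^{(l+1)}+L^T\lambda^{(l)}=F+rL^TM^{-1}G,\\ \lambda^{(l+1)}=\lambda^{(l)}+\rho M^{-1}(Lc^{(l+1)}-G).\end{cases}\tag{2}$$

Its symmetric theory is in [9]. Awanou and Lai [1] proved convergence for $\rho<2r$ when $A_s$ is positive semidefinite and is definite on $\mathrm{Ker}(L)$, with a contraction factor $O(1/r)$ if $\rho=r$. Later analyses include [7] and [13].

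It is observed in [1] that the conditioning of $A_r=A+rL^TM^{-1}L$ rules out convergence in one step by means of a huge $r$, and that a good $M$ can compensate. This raises the question of how much $M$ alone can achieve. We say that (2) *terminates in $k$ steps* if $A_r$ is invertible and $L^T\lambda^{(k)}=L^T\lambda$ for every $\lambda^{(0)}$. The next solve then gives $c^{(k+1)}=c$. We let $k_*$ be the least such $k\geq 1$ over all weights, with $k_*=\infty$ if there is none.

If the Schur complement $LA^{-1}L^T$ is symmetric positive definite and $\rho>r$, a multiple of it gives $k_*=1$. Ideal augmentations of a singular symmetric $A$ are studied in [3] and [6]. For nonsymmetric problems, the ideal preconditioners of [14] and [15] contain the nonsymmetric Schur complement itself, which is not an admissible weight. Symmetric preconditioners are usually built from $A_s$, as in [4], and the resulting bounds deteriorate as $A_a$ grows.

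The answer is expressed through the matrix $Z$ of Section 2, which equals $(LA^{-1}L^T)^{-1}$ when $A$ is invertible and $L$ has full row rank. Let $m$ be the size of $Z$, and let

- $p$ be the number of positive eigenvalues of $Z_s$,
- $2\sigma$ be the rank of $Z_a$,
- $2\sigma_0$ be the rank of the form $Z_a$ restricted to $\mathrm{Ker}(Z_s)$.

Our main result, Theorem 5, is that

$$k_*=\min\big\{1+2\lceil\sigma/p\rceil,\ 2+2\lceil\sigma_0/p\rceil\big\}$$

if $\rho>r$, $Z$ is invertible and $Z_s$ is positive semidefinite and nonzero. In particular $k_*\le2$ when $\rho>r$ and $A_s$ is positive definite. Without semidefiniteness, if $\rho>r$, $\sigma\geq1$ and $k_*$ is finite, then $k_*$ is of the order of $1+(m-p)/\min(p,\sigma)$ (Theorem 9). The case $\rho<r$ follows on replacing $Z$ by $-Z$. Theorem 10 gives $k_*$ exactly for $\rho=r$.

The closest earlier work is in matrix theory. Ballantine's study of products of positive definite matrices [2] decides, in our language, when $k_*$ is finite for $\rho\ne r$, and gives $k_*\le m$; see also [5]. Theorems 5 and 9 replace that bound by the exact value and the optimal order, respectively. Spectra within a complex congruence class are studied in [10], and nilpotent Jordan structures in [11]. We have not been able to consult [11], and the matrix statement behind Theorem 10 may have a complex counterpart there. That unequal scaling of two blocks can move complex eigenvalues onto the real axis is familiar from [8].

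Section 2 reduces the question to one about congruence. Sections 3, 4 and 5 treat the semidefinite case, the indefinite case and the case $\rho=r$. Section 6 concerns convergence rates, and Section 7 applies the results to spline discretizations.

## 2 Reduction to a congruence problem

Write $L=EL_0$, where the columns of $E$ are an orthonormal basis of $\mathrm{Im}(L)$. Then $c^{(l)}$ and $E^T\lambda^{(l)}$ satisfy (2) with $L_0$, $E^TG$ and the weight $(E^TM^{-1}E)^{-1}$. Every weight of the smaller size arises in this way. We may therefore assume that $L$ has rank $m$.

The matrix in (1) is then invertible, so there are unique matrices $R$ and $Z$ with

$$AR=L^TZ,\qquad LR=I.$$

We have $Z=R^TAR$, and hence $Z_s=R^TA_sR$. By uniqueness,

$$Ax+L^T\mu=0\quad\Longrightarrow\quad x=RLx,\quad \mu=-ZLx.\tag{3}$$

It follows that $L$ maps $\mathrm{Ker}(A)$ bijectively onto $\mathrm{Ker}(Z)$. Since $-Z$ is the lower right block of the inverse of the matrix in (1), replacing $A$ by $A^T$ replaces $Z$ by $Z^T$.

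**Lemma 1** *The matrix $A_r$ is invertible if and only if $MZ+rI$ is. In that case $e^{(l)}=M(\lambda^{(l)}-\lambda)$ satisfies*

$$e^{(l+1)}=Te^{(l)},\qquad T=\big(MZ-(\rho-r)I\big)(MZ+rI)^{-1}.$$

*The algorithm terminates in $k$ steps if and only if $(MZ-(\rho-r)I)^k=0$.*

**Proof:** By (3), $A_rx=0$ if and only if $x=Rg$ with $(MZ+rI)g=0$. Next put $u=c^{(l+1)}-c$ and $g=Lu$. Then $Au+L^TM^{-1}(e^{(l)}+rg)=0$, so (3) gives $e^{(l)}=-(MZ+rI)g$. The formula for $T$ follows from $e^{(l+1)}=e^{(l)}+\rho g$. Finally, if $MZ-(\rho-r)I$ is nilpotent, then $\rho$ is the only eigenvalue of $MZ+rI$, which is therefore invertible. □

**Lemma 2** *Let $\delta\in\{0,1\}$. There is a weight with $(MZ-\delta I)^k=0$ if and only if $Z$ is congruent to a block upper triangular matrix with at most $k$ diagonal blocks, all of the form $\delta I$.*

**Proof:** If $M=CC^T$, then $MZ$ is similar to $C^TZC$. This proves sufficiency. Conversely, suppose that $Y=C^TZC-\delta I$ satisfies $Y^k=0$. Then $Y$ is strictly block upper triangular in an orthonormal basis adapted to $\mathrm{Ker}(Y)\subseteq\mathrm{Ker}(Y^2)\subseteq\cdots$. □

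Let $\ell_\delta(Z)$ be the least $k$ in Lemma 2. Rescaling $M$, we obtain

$$k_*=\begin{cases}\ell_1(Z),&\rho>r,\\ \ell_0(Z),&\rho=r,\\ \ell_1(-Z),&\rho<r.\end{cases}$$

The two descriptions in Lemma 2 also give

$$\ell_\delta(X\oplus Y)\le\max\{\ell_\delta(X),\ell_\delta(Y)\},\qquad \ell_\delta\begin{pmatrix}X&*\\0&Y\end{pmatrix}\le\ell_\delta(X)+\ell_\delta(Y).\tag{4}$$

## 3 The semidefinite case

We need two lemmas. The first is a special case of the known canonical form under congruence [12], and has a short direct proof. Put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad P=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad E_\theta=I+(\tan\theta)J\quad(0<\theta<\pi/2).$$

**Lemma 3** *If $Z$ is invertible and $Z_s$ is positive semidefinite, then*

$$Z\cong[1]^{\oplus a}\oplus E_{\theta_1}\oplus\cdots\oplus E_{\theta_b}\oplus P^{\oplus d}\oplus J^{\oplus j},$$

*where $p=a+2b+d$, $\sigma=b+d+j$ and $\sigma_0=j$.*

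**Proof:** Take a maximal subspace of $\mathrm{Ker}(Z_s)$ on which $Z_a$ is nondegenerate. Together with its $Z_a$-orthogonal complement it splits off $J^{\oplus j}$. So we may assume that the form $Z_a$ vanishes on $V_0=\mathrm{Ker}(Z_s)$. Let $d=\dim V_0$.

The $Z_a$-orthogonal space $V_1$ of $V_0$ contains $V_0$. It has codimension $d$, because $Z$ is invertible. Since $Z_s$ induces an inner product modulo $V_0$, there are $Z_s$-orthonormal vectors $y_1,\dots,y_d$ that are $Z_s$-orthogonal to $V_1$. They span a complement of $V_1$, so $V_0$ has a basis with $y_i^TZ_ax_k=\delta_{ik}$. Adding elements of $V_0$ to the $y_i$, we can make all $y_i^TZ_ay_k$ vanish.

The pairs $(y_i,x_i)$ now span $P^{\oplus d}$. Their $Z_a$-orthogonal complement lies in $V_1$, so it is $Z_s$-orthogonal to them as well. It meets $V_0$ trivially. On it we normalize $Z_s$ to $I$ and bring $Z_a$ to real Schur form. The values of $p$, $\sigma$ and $\sigma_0$ are read off from the summands. □

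Given matrices $Q_1,\dots,Q_k$ with the same number of rows and with orthonormal columns, let $U(Q_1,\dots,Q_k)$ be the block upper triangular matrix with diagonal blocks $I$ and blocks $2Q_i^TQ_j$ for $i<j$. Its symmetric part is $X^TX$, where $X=(Q_1,\dots,Q_k)$.

**Lemma 4** *For every integer $h\ge0$,*

$$\ell_1([1]\oplus J^{\oplus h})\le2h+1,\qquad \ell_1(P\oplus J^{\oplus h})\le2h+2,\qquad \ell_1(E_\theta\oplus J^{\oplus h})\le h+2.$$

**Proof:** The $k\times k$ matrix $U(1,\dots,1)$ is invertible, and its symmetric part is semidefinite of rank one. By Lemma 3 it is congruent to $[1]\oplus J^{\oplus h}$ if $k=2h+1$, and to $P\oplus J^{\oplus h}$ if $k=2h+2$.

For the third bound we use an invariant. If $Z$ is invertible and $Z_s=X^TX$ with $X$ of full row rank, put

$$O=I-2XZ^{-1}X^T.$$

The matrix $X$ is unique up to an orthogonal factor on the left. Hence the eigenvalues of $O$ depend only on the congruence class of $Z$. The summands $[1]$, $P$ and $E_\theta$ contribute $-1$, $1$ and $-e^{\pm2i\theta}$, respectively, and $J$ contributes nothing.

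For $Z=U(Q_1,\dots,Q_k)$ we have

$$O=(I-2Q_1Q_1^T)\cdots(I-2Q_kQ_k^T).\tag{5}$$

This is the compact representation of a product of reflections, cf. [16]. To check it, solve $Zy=X^Tv$ and put $v_i=v-2\sum_{j\ge i}Q_jy_j$. The $i$th block equation is $y_i=Q_i^Tv_{i+1}$. So $v_i=(I-2Q_iQ_i^T)v_{i+1}$, while $v_{k+1}=v$ and $v_1=Ov$.

Now take $k=h+2$. Let $Q_1,Q_2$ be unit vectors of $\mathbb R^2$ at an angle $\gamma$, and let $Q_3=\dots=Q_k=I_2$. By (5), $O$ has the eigenvalues $(-1)^he^{\pm2i\gamma}$. Choose $\gamma=\theta$ for odd $h$ and $\gamma=\pi/2-\theta$ for even $h$. The matrix $U(Q_1,\dots,Q_k)$ has size $2h+2$, its symmetric part has rank two, and its invariants are $-e^{\pm2i\theta}$. By Lemma 3 it is congruent to $E_\theta\oplus J^{\oplus h}$. □

**Theorem 5** *Suppose that $Z$ is invertible, $Z_s$ is positive semidefinite and $\rho>r$. If $Z_s=0$, then $k_*=\infty$. Otherwise*

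$$k_*=\min\big\{1+2\lceil\sigma/p\rceil,\ 2+2\lceil\sigma_0/p\rceil\big\}.$$

**Proof:** The first statement is clear from Lemma 2. For the second, we show that $2h+1$ steps are possible exactly when $\sigma\le hp$, and that $2h+2$ steps are possible exactly when $\sigma_0\le hp$.

*Necessity.* After a congruence, $Z$ is block upper triangular with $k$ identity blocks, some possibly empty. Factor $Z_s=X^TX$, where $X$ has $p$ rows, and partition $X=(Q_1,\dots,Q_k)$ accordingly. Then $Z=U(Q_1,\dots,Q_k)$.

Let $D=Q_1\oplus\dots\oplus Q_k$, let $S$ be the $k\times k$ matrix with entries $\mathrm{sign}(j-i)$, and let $\mathbf 1=(1,\dots,1)^T$. We have

$$Z_a=D^T(S\otimes I_p)D,\qquad X=(\mathbf 1^T\otimes I_p)D.$$

A skew form on a space of odd dimension is degenerate. So if $k=2h+1$, then $S$ has rank at most $2h$, and $2\sigma\le2hp$. If $k=2h+2$, the restriction of $S$ to $\mathbf 1^\perp$ has rank at most $2h$. Since $D$ maps $\mathrm{Ker}(Z_s)$ into $\mathbf 1^\perp\otimes\mathbb R^p$, we get $2\sigma_0\le2hp$.

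*Sufficiency.* If $\sigma=0$, then $Z\cong I$ and one step suffices. Let $k\ge2$, and distribute the $j$ summands $J$ of Lemma 3 among the other summands. By Lemma 4, within $k$ steps

- each $[1]$ can take up to $\lfloor(k-1)/2\rfloor$ of them,
- each $P$ can take up to $\lfloor(k-2)/2\rfloor$,
- each $E_\theta$ can take up to $k-2$.

For $k=2h+2$ the total capacity is $hp$, which is at least $j$ if $\sigma_0\le hp$. For $k=2h+1$ it is $hp-b-d=hp-\sigma+j$, which is at least $j$ if $\sigma\le hp$. We conclude with (4). □

**Corollary 6** *Let $\rho>r$. Suppose that $A$ is invertible, $A_s$ is positive semidefinite, and $x^TAy=0$ for all $x,y\in\mathrm{Ker}(A_s)$. Then $k_*=1$ if $Z$ is symmetric, and $k_*=2$ otherwise. This applies in particular when $A_s$ is positive definite.*

**Proof:** The matrix $R$ maps $\mathrm{Ker}(Z_s)$ into $\mathrm{Ker}(A_s)$. So the form $Z$ vanishes on $\mathrm{Ker}(Z_s)$, and $\sigma_0=0$. As $Z$ is invertible, this also gives $Z_s\ne0$. □

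If $A_s$ is positive semidefinite and $A$ is singular, then $\mathrm{Ker}(Z)=\mathrm{Ker}(Z^T)$ and $Z\cong Z_1\oplus0$ with $Z_1$ invertible. No constant $\rho$ gives termination in this case unless $Z=0$. However, by Lemma 1 with $r>0$ and a block diagonal weight, one step with $\rho=r$ followed by $\ell_1(Z_1)$ steps with $\rho>r$ is exact whenever $\ell_1(Z_1)$ is finite.

## 4 The indefinite case

We now make no assumption on $Z_s$. Call $x$ *positive* if $x^TZx>0$. The next lemma goes back to Ballantine [2]. We include a proof in the form that we need.

**Lemma 7** *We have $\ell_1(Z)<\infty$ if and only if either $Z$ is symmetric positive definite, or $\det Z>0$, $p\ge1$ and $\sigma\ge1$. In these cases $\ell_1(Z)\le m$.*

**Proof:** Necessity is clear from Lemma 2, and so is the symmetric case. Assume that $\det Z>0$, $p\ge1$ and $\sigma\ge1$.

For a positive vector $w$, let $Z_w$ be the restriction of the form $Z$ to the hyperplane $\{y:y^TZw=0\}$. Then

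$$Z\cong\begin{pmatrix}1&*\\0&Z_w\end{pmatrix},\qquad\det Z_w>0.$$

This settles $m=2$. For $m\ge3$ it suffices, by induction, to choose $w$ so that $Z_w$ is nonsymmetric and has a positive vector. The first property holds for a dense set of $w$, and the second is an open condition. So we only need positive vectors $y,w$ with $y^TZw=0$.

If $p\ge2$, any positive $w$ will do. If $Z_sv=0$ for some $v\ne0$, choose a positive $w$ with $v^TZw\ne0$, and take $y=w+tv$ for a suitable $t$.

In the remaining case $Z_s$ is invertible and indefinite. The matrix $Z_s^{-1}Z_a$ is nonzero with trace zero, so its eigenspaces are proper subspaces. Since $m\ge3$, they do not cover the cone $y^TZ_sy=0$. Choose $y$ in this cone with $Z_sy$ and $Z_ay$ independent. Then there is $w$ with $y^TZw=0$ and $y^TZ_sw\ne0$. Adding a multiple of $y$ makes $w$ positive and preserves $y^TZw=0$. Finally, move $y$ to a nearby positive vector and adjust $w$ slightly to restore $y^TZw=0$. □

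**Lemma 8** *If $Z_0$ is a limit of matrices congruent to $Z$, then $\ell_1(Z)\le2\ell_1(Z_0)$.*

**Proof:** We may assume that $Z_0$ is block upper triangular with $k=\ell_1(Z_0)$ identity blocks, and that $Z$ is as close to $Z_0$ as we wish. Then $Z$ has a block factorization $Z=BU$, with $B$ unit lower block triangular and $U$ upper block triangular and close to $Z_0$. The matrix $B^{-1}ZB^{-T}=UB^{-T}$ is block upper triangular, and its diagonal blocks have positive definite symmetric parts. Each of them has $\ell_1\le2$ by Theorem 5, and (4) applies. □

We also use the real canonical form under congruence [12]. It implies that every invertible real matrix is congruent to a direct sum of matrices of the types

$$\text{(a)}\ \begin{pmatrix}0&I_h\\ \Lambda_h(\mu)&0\end{pmatrix},\ \ \mu\ne0,\qquad\qquad\text{(b)}\ \mu\Gamma_h,\ \ |\mu|=1.$$

Here $\Lambda_h(\mu)$ is the upper triangular Jordan block. The $(i,j)$ entry of $\Gamma_h$ is $(-1)^{h-i}$ if $i+j\in\{h+1,h+2\}$, and is zero otherwise. When $\mu$ is not real, every entry $x+iy$ is replaced by $xI_2-yJ$. Under this replacement the conjugate transpose becomes the transpose.

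**Theorem 9** *Suppose that $\rho>r$, $\det Z>0$, $p\ge1$ and $\sigma\ge1$. Put*

$$\beta=1+\frac{m-p}{\min(p,\sigma)}.$$

*Then $\beta\le k_*\le72\beta$.*

**Proof:** *Lower bound.* Let $Z$ be block upper triangular with $k$ identity blocks. Each block has size at most $p$, so $m-p\le(k-1)p$.

Let $B_i$ be the part of the $i$th block row that lies to the right of the diagonal. Then $2Z_a$ has a principal submatrix $\left(\begin{smallmatrix}0&B_i\\-B_i^T&*\end{smallmatrix}\right)$, so $\mathrm{rank}\,B_i\le\sigma$. Hence $Z-I$ has rank at most $(k-1)\sigma$. All nonzero vectors in its kernel are positive, so $m-p\le(k-1)\sigma$.

*Upper bound.* We pass to a limit that is a direct sum of small matrices, and then group these so that Lemma 7 applies.

*Step 1: cutting the canonical summands.* Order the indices as $1,h+1,2,h+2,\dots$ in type (a), and as $1,h,2,h-1,\dots$ in type (b). Each summand becomes a real or complex tridiagonal matrix $(z_{ij})$ whose diagonal vanishes, except possibly for its last entry. Call its size the length $q$.

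If $q\ge7$, cut it after the indices $4,8,\dots$ into pieces of length four and a last piece of length between three and six. Cutting after $i$ means replacing $z_{i,i+1}$ and $z_{i+1,i}$ by zero. A summand with $q\le6$ is a single piece.

The direct sum $Z_0$ of all pieces is a limit of matrices congruent to $Z$. Indeed, define $w_q=0$, and let $w_i+w_{i+1}$ be $1$ at the cuts and $0$ elsewhere. Apply the congruence $\mathrm{diag}(t^{w_i})$ and let $t\downarrow0$.

Repeated expansion along the first row and column shows that the determinant does not involve $z_{2i,2i+1}$ or $z_{2i+1,2i}$. Thus $\det Z_0>0$.

*Step 2: properties of the pieces.* Every piece of a summand that was cut is nonsymmetric and has a positive vector. To see this, consider its first two pairs $(z_{i,i+1},z_{i+1,i})$. In type (a) the second pair is $(1,0)$. In type (b) one pair is $\pm(\mu,\mu)$ and the other is $\pm(\mu,-\mu)$. In both types the Hermitian and skew-Hermitian parts therefore have a nonzero off-diagonal entry in the second row. The diagonal entry of that row is zero, so the Hermitian part is indefinite.

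It follows that the pieces with a positive vector have total real dimension at least $p$. Likewise, the nonsymmetric pieces have total real dimension at least $2\sigma$.

Next, the summands whose symmetric part is not positive definite have total dimension at most $3(m-p)$. If $q\ge2$, the odd indices smaller than $q$ span a subspace on which the form vanishes, and it has at least a third of the dimension of the summand. If $q=1$, the symmetric part is scalar. In both cases at least a third of the eigenvalues of the symmetric part are nonpositive.

*Step 3: grouping.* A complex piece has real dimension at most $12$ and positive real determinant. A real piece has dimension at most $6$. The number of pieces with negative determinant is even, and we join them in pairs. This writes $Z_0$ as a direct sum of *units*, each with positive determinant and dimension at most $12$.

By Step 2, at least $p/12$ units have a positive vector, and at least $\sigma/6$ units are nonsymmetric. We can therefore form $t\ge\min(p,\sigma)/12$ disjoint groups of one or two units, each group being nonsymmetric and having a positive vector. A unit with both properties forms a group by itself, and the others are paired.

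Consider the remaining units whose symmetric part is not positive definite. Their total dimension is at most $3(m-p)$. Add them one at a time to the group that has so far received the smallest total dimension. In the end every group has dimension at most

$$24+\frac{3(m-p)}{t}+12\le36\beta.$$

Lemma 7 bounds $\ell_1$ of each group by its dimension. The units left over have $\ell_1\le2$ by Theorem 5. So $\ell_1(Z_0)\le36\beta$ by (4), and Lemma 8 completes the proof. □

We have not tried to optimize the constant $72$.

## 5 The case $\rho=r$

This is the iterated penalty method, on which [1] concentrates. Put

$$N=\dim\mathrm{Ker}(A)-\dim\big(L\,\mathrm{Ker}(A)\cap L\,\mathrm{Ker}(A^T)\big).$$

**Theorem 10** *Let $\rho=r$. If $\dim\mathrm{Ker}(A)=\mathrm{rank}\,L$, then $k_*=1$. Otherwise $k_*=\infty$ when $N=0$, and*

$$k_*=1+\left\lceil\frac{\mathrm{rank}\,L-\dim\mathrm{Ker}(A)}{N}\right\rceil\qquad\text{when }N\ge1.$$

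**Proof:** By Section 2, the numerator is $t=\mathrm{rank}\,Z$, and

$$N=N(Z):=\dim\mathrm{Ker}(Z)-\dim\big(\mathrm{Ker}(Z)\cap\mathrm{Ker}(Z^T)\big).$$

Both numbers are congruence invariants. The case $t=0$ is clear, so let $t\ge1$.

Suppose that $Y\cong Z$ and $Y^k=0$. Splitting off the common kernel of $Y$ and $Y^T$ orthogonally leaves a nilpotent matrix of size $t+N$ and nullity $N$. Hence $kN\ge t+N$, which is the lower bound.

For the upper bound let $N\geq1$, and use induction on $t$. By (4) we may remove the common kernel. In a basis that starts with $\mathrm{Ker}(Z)$,

$$Z=\begin{pmatrix}0&B\\0&D\end{pmatrix}.$$

Here $B$ is $N\times t$ of rank $N$, and $D$ is injective on $\mathrm{Ker}(B)$.

The congruence by $\left(\begin{smallmatrix}I&Y\\0&I\end{smallmatrix}\right)$, also used in [5], replaces $D$ by $D'=D+Y^TB$. Thus $D'$ can be any matrix that agrees with $D$ on $\mathrm{Ker}(B)$.

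The space $V=(D\,\mathrm{Ker}(B))^\perp\subseteq\mathbb R^t$ has dimension $N$. A generic subspace $W$ of dimension $N$ is complementary to $\mathrm{Ker}(B)$ and satisfies $\dim(V\cap W)=\max(0,2N-t)$. Take $D'=0$ on such a $W$. Then $\mathrm{Ker}(D')=W$ and $\mathrm{Ker}(D'^T)=V$, so

$$\mathrm{rank}\,D'=t-N,\qquad N(D')=\min(N,t-N).$$

If $t=N$, then $D'=0$ and $\ell_0(D')=1$. Otherwise the induction hypothesis gives $\ell_0(D')\le1+\lceil(t-N)/N\rceil$. In both cases $\ell_0(D')\le\lceil t/N\rceil$, and (4) finishes the proof. □

For symmetric $A$, the first case is the maximally rank deficient situation of [6].

## 6 Convergence Rate

We now measure what the two-step weight costs. Suppose that $A_s$ is positive definite and that, as in [1] and [4],

$$y^TAx\le\alpha\,(x^TA_sx)^{1/2}(y^TA_sy)^{1/2}\qquad\text{for all }x,y.\tag{6}$$

Then $Z=R^TAR$ satisfies the same inequality. Let $\mathcal K(M)$ be the ratio of the extreme eigenvalues of $MZ_s$. It measures the departure of $M$ from the multiples of $Z_s^{-1}$, which are the ideal weights in the symmetric case.

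**Theorem 11** *Let $\rho>r$, $\alpha\geq1$ and $1\le\kappa\le(\alpha+\sqrt{\alpha^2-1})^2$. Define $\psi\in[0,\pi/2)$ and $q$ by*

$$\cos\psi=\frac{1+\kappa}{2\alpha\sqrt\kappa},\qquad q=\frac{2(\rho-r)\sin\psi}{\rho+\sqrt{\rho^2-4r(\rho-r)\sin^2\psi}}.$$

*If $A_s$ is positive definite and (6) holds, there is a weight with $\mathcal K(M)\le\kappa$ for which the spectral radius of $T$ is at most $q$. For the largest value of $\kappa$, this weight gives $T^2=0$. For $L=I_2$ and $A=I_2+\sqrt{\alpha^2-1}\,J$, which satisfies (6), no weight with $\mathcal K(M)\le\kappa$ gives a spectral radius below $q$.*

**Proof:** By Lemma 3, $C^TZC=I\oplus E_{\theta_1}\oplus\dots\oplus E_{\theta_b}$, and (6) gives $\cos\theta_i\ge1/\alpha$. For $x>0$ put

$$M=x\,C\Big(I\oplus\bigoplus_i\mathrm{diag}(1+s_i,\,1-s_i)\Big)C^T,\qquad s_i=\min\Big\{\sin\theta_i,\ \frac{\kappa-1}{\kappa+1}\Big\}.\tag{7}$$

Then $\mathcal K(M)\le\kappa$. The matrix $MZ$ is similar to a direct sum of $xI$ and of $2\times2$ blocks with trace $2x$ and determinant

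$$x^2\,\frac{1-s_i^2}{\cos^2\theta_i}\in\Big[x^2,\ \frac{x^2}{\cos^2\psi}\Big].$$

So its eigenvalues lie on the segment joining the points $x(1\pm i\tan\psi)$.

If $\psi=0$, take $x=\rho-r$. Every block then has the single eigenvalue $\rho-r$, and $T^2=0$.

Let $\psi>0$. The number $q$ is the root in $(0,1)$ of $\rho q=(\rho-r+rq^2)\sin\psi$. The set

$$\mathcal D=\{z:|z-(\rho-r)|\le q|z+r|\}$$

is the disc with center $(\rho-r+rq^2)/(1-q^2)$ and radius $\rho q/(1-q^2)$. It is therefore inscribed in the sector $|\arg z|\le\psi$. Choose $x$ so that $x(1\pm i\tan\psi)$ are the points of contact. The segment then lies in $\mathcal D$, and Lemma 1 gives the upper bound.

In the example $Z=A$ and $Z_s=I$, so

$$\frac{\mathrm{tr}(MZ)}{2\sqrt{\det(MZ)}}=\frac{\mathrm{tr}\,M}{2\alpha\sqrt{\det M}}\le\cos\psi.$$

For $\psi>0$, the eigenvalues of $MZ$ are thus a conjugate pair with $|\arg z|\ge\psi$. They are not interior to $\mathcal D$, which proves the lower bound. □

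For $\rho=2r$ the rate is $\tan(\psi/2)$. For the Uzawa algorithm, $r=0$, it is $\sin\psi$. Both tend to $1$ as $\alpha\to\infty$ if $\kappa=1$, and both vanish for a value of $\kappa$ that is less than $4\alpha^2$.

The benefit does not depend on knowing the ideal weight exactly. Spectral equivalence is enough for a rate that is independent of $\alpha$.

**Theorem 12** *Suppose that $Z_s$ is positive semidefinite and that $M_*$ is a weight with $(M_*Z-I)^2=0$. If $\rho=2r$ and $3rM_*\le M\le3\kappa rM_*$, then the spectral radius of $T$ is at most $(1-\frac1{6\kappa})^{1/2}$.*

**Proof:** By the proof of Lemma 2, we may change coordinates so that $M_*=I$ and $Z=\left(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right)$. Semidefiniteness gives $\|B\|\le2$. Hence $\|Z^{-1}\|\le3$, and $|x^*Zx-1|\le1$ for complex unit vectors $x$.

Let $MZx=zx$ with $\|x\|=1$, and put $\zeta=r/z$. Then

$$|\zeta|\le r\|Z^{-1}\|\,\|M^{-1}\|\le1,\qquad \mathrm{Re}\,\zeta=r\,(x^*M^{-1}x)\,\mathrm{Re}\frac1{x^*Zx}\ge\frac1{6\kappa}.$$

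The corresponding eigenvalue of $T$ is $(1-\zeta)/(1+\zeta)$. Its squared modulus is $1-4\,\mathrm{Re}\,\zeta/|1+\zeta|^2\le1-\mathrm{Re}\,\zeta$. □

## 7 Examples

Take first $L=I_2$, $A=3I_2+4J$, $r=1$ and $\rho=2$. By Theorem 11, the best scalar weight gives the rate $1/2$. Formula (7) gives instead

$$M=\begin{pmatrix}3/5&0\\0&1/15\end{pmatrix},\qquad MZ=\begin{pmatrix}9/5&12/5\\-4/15&1/5\end{pmatrix},\qquad (MZ-I)^2=0.$$

We turn to the spline discretization of the linearized Navier-Stokes equations used in [1]. A polygon is divided into $N_t$ triangles. The vector $c$ holds the coefficients of a discontinuous piecewise polynomial velocity of degree $d\ge1$, and $L$ imposes continuity, the boundary values and the divergence condition. With viscosity $\nu>0$ and a bounded wind $w$, the matrix $A$ represents

$$\sum_t\int_t\nu\nabla u:\nabla v+\big((w\cdot\nabla)u\big)\cdot v.$$

*The skew-symmetrized form.* Replace the convective term by its skew part. Then $A_s$ is the stiffness matrix. It is semidefinite, and it is definite on $\mathrm{Ker}(L)$. Its kernel consists of the piecewise constants, and the whole form vanishes on pairs of these.

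If $\int_tw\ne0$ for every triangle $t$, testing with piecewise affine functions shows that $A$ is invertible. Corollary 6 then gives $k_*\le2$ for $\rho>r$, whatever the mesh, the degree and the viscosity.

*The convective form.* Keep the form as written, with $w$ constant and not orthogonal to any edge. Then $A_s$ is positive definite on $\mathrm{Ker}(L)$.

For $\nu$ large, the scalar form on each triangle is coercive on polynomials of mean zero. Its kernel therefore consists of the constants. The kernel of its transpose is spanned by $\phi_t=1+\chi_t$, where $\chi_t$ has mean zero and

$$\int_t\nu\nabla u\cdot\nabla\chi_t+(w\cdot\nabla u)\chi_t=-\int_tw\cdot\nabla u$$

for all polynomials $u$ of degree at most $d$. As $\nu\to\infty$, $\nu\chi_t$ tends to $-w\cdot x$ plus a constant. So for large $\nu$, $\phi_t$ is nonconstant on each edge of $t$.

Suppose that $u\in\mathrm{Ker}(A)$, $v\in\mathrm{Ker}(A^T)$ and $Lu=Lv$. Then $u-v$ is continuous and vanishes on the boundary. On $t$, each of its components lies in $\mathrm{span}\{1,\phi_t\}$, so it vanishes on $t$ as soon as it vanishes on one edge. Working inward from the boundary gives $u=v$, and hence $u=v=0$.

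Thus $N=\dim\mathrm{Ker}(A)=2N_t$. For such $\nu$ and every value of $\rho=r$, Theorem 10 yields

$$k_*=\left\lceil\frac{\mathrm{rank}\,L}{2N_t}\right\rceil\le\binom{d+2}{2}.$$

The last bound does not depend on the number of triangles. Note that $\mathrm{Ker}(A)\ne\mathrm{Ker}(A^T)$ here, so $A_s$ is not semidefinite on the discontinuous space. For $w=0$ we have $N=0$, and the same algorithm terminates only in the trivial case $Z=0$.

## 8 Conclusion

The least number of steps of algorithm (2) is governed by ranks and inertia, and not by the size of the skew part of $A$. In the positive definite case with $\rho>r$, that size affects only the conditioning of the weight. Two questions remain open: the exact value of $k_*$ in Theorem 9, and whether a weight that is spectrally equivalent to the two-step weight (7) can be applied cheaply for flow problems.
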